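# Comparing Counterfactual and Factual Uncertainty in the Estimation of Individualized Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior variance of counterfactual outcomes is used to regularize representations, on the premise that selection bias makes these outcomes more uncertain than factual ones. We examine this premise for any fixed, square-integrable representation whose two outcome heads have the same Gaussian prior and noise level. It can fail by an arbitrarily large factor, but the failure obeys a sharp law. Let $v_{\rm f}$ and $v_{\rm cf}$ be a new individual's factual and counterfactual posterior variances, in units of the noise variance. For a Poisson sample size we prove

$$\mathbb E\,v_{\rm cf}\ \ge\ \mathbb E\left[\frac{2v_{\rm f}}{\sqrt{1+v_{\rm f}}}-\frac{v_{\rm f}}{1+v_{\rm f}}\right],$$

with no assumption on overlap or dimension. The function on the right is the largest possible among continuous functions asymptotic to $v$ at zero. For fixed or Poisson sample sizes, the premise is always true in expectation on the scale $\log(1+v)$, and up to affine changes on no other continuous scale. On that scale the excess uncertainty is a squared maximum mean discrepancy, and the balanced randomized trial maximizes the expected information gain.

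## 1 Introduction

To estimate how a treatment affects one person, we must predict two outcomes. In observational data these tasks appear to differ in difficulty. Suppose frail patients tend to receive medication and robust patients tend to receive surgery. A new patient's outcome under the treatment she receives is then predicted from people who resemble her. Her outcome under the other treatment is predicted from people who do not.

Zhang, Bellot and van der Schaar [1] build a learning criterion on this intuition. They place two Bayesian linear heads on a shared representation and penalize the posterior variance of each head on the opposite treatment group. They read this *counterfactual variance* as a measure of missing overlap, and prefer it to distances between the two covariate distributions.

In this paper we ask whether the intuition is correct. Averaged over the population, is the counterfactual outcome always at least as uncertain as the factual one? If not, how much less uncertain can it be? Our **contributions** concern a fixed representation and heads with common hyperparameters:

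1. We show that the counterfactual variance can be an arbitrarily small fraction of the factual variance. For Poisson sample sizes we find the optimal lower bound among those that are exact to first order at small variance (Theorem 1).
2. If the ratio of prior variance to noise variance is at most $R$, we show that the smallest possible fraction has order $R^{-1/2}$ for large $R$. This also holds for fixed sample sizes (Theorem 2).
3. We show that $\log(1+v)$ is essentially the only continuous scale on which the intuition always holds, and that the resulting criterion is a distributional distance (Theorem 3).

### 1.1 Related work

Representations for treatment effects are often regularized with integral probability metrics [2]. Posterior variance penalties appear in [3, 4] and are proposed as a proxy for overlap in [1]. Recent work measures the overlap of a representation by a divergence between the two groups [5]. We know of no earlier study of whether the counterfactual variance must exceed the held-out factual variance.

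It is known that covariate shift in one direction can reduce the test error [6, 7]. Upper bounds on its cost are available when the likelihood ratio is controlled [8]. Our question adds together the two opposite shifts, from treated to control and from control to treated, and asks for a lower bound.

The closest general bounds come from the theory of learning curves [9, 10] and of random-design ridge regression [11]. Jensen's inequality gives $\mathbb E v_{\rm cf}\ge\mathbb E[v_{\rm f}/(1+v_{\rm f})]$, a bound that never exceeds one. Together with Lemma 2 of Mourtada and Rosasco [11], it gives $\mathbb E v_{\rm cf}\ge\mathbb E v_{\rm f}/(1+R)$. We replace the first by an optimal bound and the second by one of the correct order. The effect we must control is the *inversion bias* of a sample covariance matrix [12], and our extremal examples are Marchenko–Pastur ensembles [13].

The nonnegativity in Theorem 3 is equivalent to concavity of an expected log-determinant in the sampling law. Dughmi, Roughgarden and Yan [14] proved the analogous property for matroid rank functions. The determinant version can also be derived from [15, Corollary 1.8] by letting the exponent there tend to zero. We give a direct proof, in the spirit of the interpolation method [16], which also settles the case of equality, and we prove the converse. Kireeva and Mourrat [17] show that such concavity fails for Bernoulli observations, so it is not a general property of information.

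## 2 ITE problem formulation

**Set up.** Each individual has covariates $X$ in a Borel set $\mathcal X\subseteq\mathbb R^k$ and a treatment $T\in\{0,1\}$. The propensity score $\eta(x)=\mathbb P(T=1\mid X=x)$ is arbitrary. We observe $N$ independent individuals. The sample size is either *fixed*, $N=n\ge1$, or *Poisson* with mean $n>0$, as when patients arrive during a set recruitment period.

**Assumption 1** (Gaussian heads on a fixed representation). *Outcomes satisfy $Y_i=w_{T_i}^\top\phi(X_i)+\epsilon_i$. The weights $w_0,w_1\sim\mathcal N(0,\lambda^{-1}I)$ and the noises $\epsilon_i\sim\mathcal N(0,\beta^{-1})$ are independent of one another and of the covariates and treatments. The Borel map $\phi:\mathcal X\to\mathbb R^d$ does not depend on the sample, and $\mathbb E\|\phi(X)\|^2<\infty$.*

This is the model of [1] with common hyperparameters, and we assume it throughout. The representation may have been trained on a separate sample. We allow $d=\infty$, with features in $\ell^2$, which covers deep Gaussian and Matérn kernels.

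**Objective.** Put $\xi(x)=\sqrt{\beta/\lambda}\,\phi(x)$. The posterior variance of $w_t^\top\phi(x)$, divided by the noise variance, is

$$v_t(x)=\xi(x)^\top C_t\,\xi(x),\qquad C_t=\Big(I+\sum_{i:T_i=t}\xi(X_i)\xi(X_i)^\top\Big)^{-1}.$$

For a new individual $(X,T)$ we compare

$$v_{\rm f}=v_T(X)\qquad\text{and}\qquad v_{\rm cf}=v_{1-T}(X).$$

Expectations are over the sample and the new individual. When the groups are equally likely, $2\,\mathbb Ev_{\rm cf}/\beta$ is the population version of the regularizer in [1]. If $\epsilon_{\rm PEHE}$ is the mean squared error of the posterior mean treatment effect, then averaging also over the prior gives

$$\beta\,\mathbb E\,\epsilon_{\rm PEHE}=\mathbb Ev_{\rm f}+\mathbb Ev_{\rm cf}.\tag{1}$$

**Notation.** We write $P_t$ for the law of $\xi(X)\mathbf 1\{T=t\}$. A *study* is a choice of population, representation, hyperparameters and $n$. We call $\phi$ *separating* if it never vanishes and $\phi(x)\ne\pm\phi(x')$ for $x\ne x'$. An invertible network combined with an intercept, or with a Gaussian kernel, is separating.

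## 3 Intuition and theoretical results

An individual's contribution to the average variance depends on the size of her features. When noise is low, what she teaches the model hardly depends on that size. One group can therefore teach much while having little to predict.

**Toy example** – *No overlap, yet a small counterfactual variance.* Let $X$ take the values $0,\varepsilon,1$ with probabilities $\frac14,\frac12,\frac14$. Take $\phi(x)=x$, $\lambda=1$ and fixed $N=n$. Let $\beta\to\infty$ and then $\varepsilon\to0$. Only new individuals with $X=1$ contribute variance, and a head is known exactly once it has seen a nonzero feature. The limiting variances are as follows.

| Assignment | $\mathbb Ev_{\rm f}/\beta$ | $\mathbb Ev_{\rm cf}/\beta$ |
|---|---|---|
| Fair coin | $\frac14(5/8)^n$ | $\frac14(5/8)^n$ |
| Control exactly when $X=\varepsilon$ | $\frac14(3/4)^n$ | $\frac14(1/2)^n$ |

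In the second row the groups are equally likely, their supports are disjoint, and $\phi$ is invertible. Still, the counterfactual variance is exponentially smaller than the factual variance. It is also exponentially smaller than under randomization.

### 3.1 Lower bounds on the counterfactual variance

Our main result says how far this reversal can go. All proofs are in the appendix.

**Theorem 1.** *Define*

$$h_*(v)=\frac{2v}{\sqrt{1+v}}-\frac v{1+v}=v-v\Big(1-\frac1{\sqrt{1+v}}\Big)^2.$$

*Every study with a Poisson sample size satisfies*

$$\mathbb E\,v_{\rm cf}\ \ge\ \mathbb E\,h_*(v_{\rm f}).\tag{2}$$

*Conversely, let $h:[0,\infty)\to\mathbb R$ be continuous with $h(v)/v\to1$ as $v\to0$. If $\mathbb Ev_{\rm cf}\ge\mathbb Eh(v_{\rm f})$ in every such study with bounded features, then $h\le h_*$ everywhere.*

The bound involves no density ratio, dimension or sample size. Since $1-(1+v)^{-1/2}\le v/2$, it implies

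$$\mathbb Ev_{\rm cf}\ge\mathbb Ev_{\rm f}-\tfrac14\,\mathbb Ev_{\rm f}^3,$$

and the converse shows that $\frac14$ is optimal. So the intuition is correct up to a cubic error when posterior uncertainty is small compared with the noise. When uncertainty is large, the guarantee grows only like $2\sqrt{v_{\rm f}}$.

For bounded kernels we can compare the two means directly.

**Theorem 2.** *Suppose $\|\xi(x)\|^2\le R$ for all $x$, where $R>0$. For a fixed or Poisson sample size,*

$$\mathbb E\,v_{\rm cf}\ \ge\ \frac{2\sqrt{1+R}}{2+R}\ \mathbb E\,v_{\rm f}.\tag{3}$$

*Under either sampling scheme, no constant larger than $2\sqrt{e(R+e)}/R$ is valid for all studies.*

As $R\to\infty$, the constant in (3) is thus optimal within a factor $\sqrt e+o(1)$. By (1), the counterfactual variance alone determines the Bayes PEHE within a factor $1+(2+R)/(2\sqrt{1+R})$, whatever the overlap. The order $\sqrt R$ of this factor cannot be improved.

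#### 3.1.1 Why does a square root appear?

Consider many isotropic features and a weak prior. If a group's members have factual variance $v$, its expected posterior covariance is about $1+v$ times the inverse of its expected precision. Let the other group consist of many individuals with tiny features, so that it has no such inflation.

The total factual variance per dimension is then $(1+v)+1$. If the two posterior covariances have ratio $r$, the counterfactual total is $r(1+v)+1/r$, whose minimum is $2\sqrt{1+v}$. Appendix A.4 makes this calculation rigorous.

To show that no population does worse, we divide each feature by its predictive standard deviation. Under Poisson sampling, the expected posterior covariance of these normalized features is a contraction (Lemma 1). This bounds the inversion bias without any concentration assumption.

### 3.2 Why take logarithms?

The predictive entropy of an outcome is $\frac12\log(1+v)$ plus a constant. On this scale the reversal disappears.

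**Theorem 3.** *Let the sample size be fixed or Poisson, and put*

$$\Delta=\mathbb E\log(1+v_{\rm cf})-\mathbb E\log(1+v_{\rm f}).$$

*(a) There is a positive semidefinite kernel $\kappa$, depending on the study, such that*

$$\Delta=\iint\kappa\,d(P_1-P_0)\,d(P_1-P_0)\ \ge\ 0.\tag{4}$$

*(b) We have $\Delta=0$ if and only if $xx^\top$ has the same law for $x\sim P_0$ as for $x\sim P_1$. For separating $\phi$, this holds if and only if $\eta(X)=\frac12$ almost surely.*

*(c) Let $g:[0,\infty)\to\mathbb R$ be continuous. Then $\mathbb Eg(v_{\rm cf})\ge\mathbb Eg(v_{\rm f})$ in every study with bounded features if and only if $g(v)=a\log(1+v)+b$ with $a\ge0$.*

The integral in (4) is a squared maximum mean discrepancy, and Appendix A.6 gives its kernel explicitly. For equally likely groups and separating $\phi$, it vanishes only when the covariate distributions coincide. Equal supports are not enough. Thus, on the only scale where the excess counterfactual uncertainty is always nonnegative, it measures balance.

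The same quantity controls the information lost to selection bias. Fix the covariate law. Let $\mathcal I(\eta)$ be the expected Kullback–Leibler divergence of the posterior of $(w_0,w_1)$ from its prior. This is the expected value of the complexity terms in the PAC-Bayes bound of [1], summed over the two heads.

**Corollary 4.** *For a fixed or Poisson sample size, $\mathcal I$ is concave in $\eta$, and*

$$0\ \le\ \mathcal I(\tfrac12)-\mathcal I(\eta)\ \le\ \frac n4\,\Delta.$$

*In the fixed case, $\Delta$ is evaluated at sample size $n-1$. If $\phi$ is separating and $\mathbb P(N\ge2)>0$, then $\eta\equiv\frac12$ is the only maximizer, up to null sets.*

The corresponding statement for the PEHE is false. Take $N=2$, $\lambda=1$ and orthonormal vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$. With probability $p$, let $\phi(X)=\mathbf e_2$. Otherwise let $\phi(X)=\varepsilon(\mathbf e_J+\varepsilon U\mathbf e_2)$, with $J$ and $U$ independent and uniform on $\{0,1\}$ and $[0,1]$. Let $\beta\to\infty$, then $\varepsilon\to0$, then $p\to0$.

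A head learns its $\mathbf e_2$ coefficient exactly when it receives two individuals with the same $J$. Hence $\mathbb E\epsilon_{\rm PEHE}/(2p)$ tends to $7/8$ under a fair coin, but to $3/4$ under the fully confounded rule $T=J$.

## 4 Algorithms

Estimating $\Delta$ needs only the two posterior variances that the model already provides at each training point:

$$\widehat\Delta=\frac1N\sum_{i=1}^N\log\Big[\big(1+v_{1-T_i}(X_i)\big)\big(1-v_{T_i}(X_i)\big)\Big].$$

The first factor comes from a head that was not trained on individual $i$. By the Sherman–Morrison formula, the second factor is the reciprocal of one plus her leave-one-out factual variance. For fixed $N=n$, the statistic is therefore unbiased for $\Delta$ at sample size $n-1$. By Corollary 4, $n\widehat\Delta/4$ is an unbiased estimate of an upper bound on the information lost relative to a balanced trial. No propensity model is needed.

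## 5 Discussion

Counterfactual outcomes need not have larger posterior variance than factual ones, and a small counterfactual variance does not certify overlap. Theorem 1 gives the sharp limit of this failure. In the same model, counterfactual outcomes always have at least as much expected predictive entropy as factual ones.

Our proof of (2) uses Poisson sampling, and we do not know whether (2) holds for every fixed sample size. The exact constant in Theorem 2 also remains open. All our results concern posterior uncertainty for a representation independent of the sample. They do not establish how $\widehat\Delta$ behaves when it is optimized as a training loss.

## Appendix: Proofs

### A.1 Preliminaries

From now on, $x$ and $y$ denote feature vectors. Zero vectors do not affect $C_t$, so $C_t$ has the law of $(I+\sum_{i\le N}x_ix_i^\top)^{-1}$ with $x_i$ drawn independently from $P_t$.

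For (2) and (3) we may assume $d<\infty$. Indeed, truncate $\phi$ to finitely many coordinates. Each posterior variance is a continuous function of a finite Gram matrix and is at most $\|\xi(X)\|^2$. Also $0\le h_*(v)\le v$. Dominated convergence then gives the case $d=\infty$.

**Rank-one updates.** For positive definite $D$, put

$$z_D(x)=\sqrt{1+x^\top Dx},\qquad \rho_D(x,y)=\frac{x^\top Dy}{z_D(x)z_D(y)},\qquad D^y=(D^{-1}+yy^\top)^{-1}.$$

The Sherman–Morrison formula gives

$$D^yy=\frac{Dy}{z_D(y)^2},\qquad z_{D^y}(x)^2=z_D(x)^2\big(1-\rho_D(x,y)^2\big).\tag{5}$$

**A common basis.** Put $\mu_t=nP_t$, $\Sigma_t=\int xx^\top d\mu_t$ and $\bar C_t=\mathbb EC_t$. Operator convexity of the inverse gives $\bar C_t^{-1}\preceq I+\Sigma_t$.

Let $q_j$ be orthonormal eigenvectors of $\bar C_0^{-1/2}\bar C_1\bar C_0^{-1/2}$, with eigenvalues $r_j>0$. Set $b_{0j}=\bar C_0^{1/2}q_j$ and $b_{1j}=\sqrt{r_j}\,b_{0j}$. Then

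$$\bar C_t=\sum_{j=1}^db_{tj}b_{tj}^\top,\qquad b_{tj}^\top\bar C_t^{-1}b_{tj}=1.$$

Write $u_{tj}=\|b_{tj}\|^2$ and $s_{tj}=b_{tj}^\top\Sigma_tb_{tj}$. These satisfy

$$u_{1j}=r_ju_{0j},\qquad u_{tj}+s_{tj}\ge1.\tag{6}$$

The new individual is independent of the sample, so

$$\begin{aligned}n\,\mathbb Ev_{\rm f}&=\operatorname{tr}(\Sigma_0\bar C_0+\Sigma_1\bar C_1)=\sum_j(s_{0j}+s_{1j}),\\ n\,\mathbb Ev_{\rm cf}&=\operatorname{tr}(\Sigma_0\bar C_1+\Sigma_1\bar C_0)=\sum_j(r_js_{0j}+s_{1j}/r_j).\end{aligned}\tag{7}$$

### A.2 A contraction property and the inversion bias

In this subsection $N$ is Poisson. We treat one group and drop the index $t$. The points $x_i$ form a Poisson process with finite intensity $\mu$. Write $v=x^\top Cx$ and $z=z_C(x)$. Let $C_{-i}$ and $C_{-ij}$ denote $C$ computed without the indicated points.

The Mecke formulas [18, Chapter 4] state that, for integrable $F$ and $G$,

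$$\mathbb E\sum_iF(x_i,C_{-i})=\mathbb E\int F(x,C)\,d\mu,$$

$$\mathbb E\sum_{i\ne j}G(x_i,x_j,C_{-ij})=\mathbb E\iint G(x,y,C)\,d\mu\,d\mu.$$

Applying the first formula and (5) to the identity $d=\operatorname{tr}C+\sum_ix_i^\top Cx_i$ gives

$$d=\operatorname{tr}\bar C+\mathbb E\int\frac v{z^2}\,d\mu.\tag{8}$$

**Lemma 1.** *For $b\in\mathbb R^d$ and $\zeta\in L^2(\mu)$, define the random vector*

$$W=b+\int\frac{\zeta(x)\,x}{z_C(x)}\,d\mu(x).$$

*Then $\mathbb E\,W^\top CW\le\|b\|^2+\int\zeta^2d\mu$.*

*Proof.* Let $M=[\,I,x_1,\dots,x_N]$. Then $C=(MM^\top)^{-1}$, so $M^\top CM$ is an orthogonal projection. For any real numbers $c_i$ it follows that

$$\Big(b+\sum_ic_ix_i\Big)^{\!\top}C\Big(b+\sum_ic_ix_i\Big)\le\|b\|^2+\sum_ic_i^2.\tag{9}$$

Choose $c_i=z_i\zeta_i$, where $z_i=z_{C_{-i}}(x_i)$ and $\zeta_i=\zeta(x_i)$. By (5),

$$z_iCx_i=\frac{C_{-i}x_i}{z_i},\qquad z_i^2\,(1-x_i^\top Cx_i)=1.$$

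For $i\ne j$, put $D=C_{-ij}$ and $\rho=\rho_D(x_i,x_j)$. The second identity in (5) gives $z_i^2=z_D(x_i)^2(1-\rho^2)$, and likewise for $j$. Using the first identity twice,

$$x_j^\top Cx_i=\frac{x_j^\top Dx_i}{z_D(x_j)^2\,z_i^2}=\frac{\rho}{z_D(x_i)z_D(x_j)(1-\rho^2)}=\frac\rho{z_iz_j}.$$

Thus (9) becomes

$$b^\top Cb+2\sum_i\zeta_i\frac{b^\top C_{-i}x_i}{z_i}+\sum_{i\ne j}\zeta_i\zeta_j\,\rho_{C_{-ij}}(x_i,x_j)\ \le\ \|b\|^2+\sum_i\zeta_i^2.$$

Every term is integrable, because $|\rho|\le1$, $|b^\top C_{-i}x_i|/z_i\le\|b\|$ and $\mu$ is finite. By the Mecke formulas, the left side has expectation

$$\mathbb E\left[b^\top Cb+2\int\zeta(x)\frac{b^\top Cx}{z_C(x)}\,d\mu+\iint\zeta(x)\zeta(y)\rho_C(x,y)\,d\mu\,d\mu\right]=\mathbb E\,W^\top CW.$$

The right side has expectation $\|b\|^2+\int\zeta^2d\mu$. ∎

**Lemma 2.** *Suppose $\bar C=\sum_{j=1}^db_jb_j^\top$, and put $\alpha_j=b_j^\top(I+\Sigma)b_j$. Then*

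$$\sum_j\big(\sqrt{\alpha_j}-1\big)^2\le\mathbb E\int v\Big(1-\frac1z\Big)^2d\mu.$$

*Proof.* Put $a_j=\bar C^{-1}b_j$. The $b_j$ form a basis, so $a_j^\top\bar Ca_j=1$ and $\sum_jb_ja_j^\top=I$.

Let $W_j$ be the vector of Lemma 1 for $b=b_j$ and $\zeta(x)=b_j^\top x$. That lemma gives $\mathbb EW_j^\top CW_j\le\alpha_j$. The Cauchy–Schwarz inequality for the form $(a,W)\mapsto\mathbb E\,a^\top CW$ then gives $\mathbb E\,a_j^\top CW_j\le\sqrt{\alpha_j}$. Summing over $j$,

$$\sum_j\sqrt{\alpha_j}\ \ge\ \operatorname{tr}\bar C+\mathbb E\int\frac vz\,d\mu.$$

We also have $\sum_j\alpha_j=\operatorname{tr}\bar C+\mathbb E\int v\,d\mu$. Substitute these two relations and (8) into $\sum_j\alpha_j-2\sum_j\sqrt{\alpha_j}+d$. The terms in $\operatorname{tr}\bar C$ cancel, and the claim follows. ∎

### A.3 Proof of inequality (2)

Put $\alpha_{tj}=u_{tj}+s_{tj}$. By (6), $\alpha_{tj}\ge1$ and $r_ju_{0j}+u_{1j}/r_j=u_{0j}+u_{1j}$. Therefore (7) gives

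$$\begin{aligned}n\,(\mathbb Ev_{\rm f}-\mathbb Ev_{\rm cf})&=\sum_j\big(\alpha_{0j}+\alpha_{1j}-r_j\alpha_{0j}-\alpha_{1j}/r_j\big)\\&\le\sum_j\big(\sqrt{\alpha_{0j}}-\sqrt{\alpha_{1j}}\big)^2\\&\le\sum_{t,j}\big(\sqrt{\alpha_{tj}}-1\big)^2.\end{aligned}$$

The first inequality is the arithmetic–geometric mean inequality, and the second uses $\alpha_{tj}\ge1$. By Lemma 2 for each group, the last sum is at most $n\,\mathbb E[v_{\rm f}-h_*(v_{\rm f})]$. ∎

### A.4 Extremal studies and the converse in Theorem 1

**Lemma 3.** *Let $g,h$ be continuous on $[0,\infty)$. Suppose $\mathbb Eg(v_{\rm cf})\ge\mathbb Eh(v_{\rm f})$ in every Poisson study with bounded features. Then, for all $\gamma_0,\gamma_1,r>0$,*

$$\frac{1+\gamma_0}{\gamma_0}\big[g(r\gamma_0)-h(\gamma_0)\big]+\frac{1+\gamma_1}{\gamma_1}\big[g(\gamma_1/r)-h(\gamma_1)\big]\ge0.\tag{10}$$

*Proof.* Choose $u_0,u_1\in(0,1)$ with $u_1=ru_0$, and put $a_t=(1-u_t)(1+\gamma_t)/\gamma_t$. In dimension $d$, take $\beta=\lambda$, let $\phi$ be the identity, and set

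$$n=d(a_0+a_1),\qquad\mathbb P(T=t)=\frac{a_t}{a_0+a_1}.$$

Given $T=t$, let $X=\sqrt{\gamma_t/u_t}\,\omega$ with $\omega$ uniform on the unit sphere. We let $d\to\infty$.

Put $\tau_t=\operatorname{tr}C_t/d$. The Poisson Poincaré inequality [18, Chapter 18] bounds the variance of a functional by the expected integral, against the intensity, of its squared change when one point is added. Adding a point changes $\operatorname{tr}C_t$ by at most one, and group $t$ has expected size $da_t$. Hence $\operatorname{Var}\tau_t\le a_t/d$.

Given $C_t$, the variable $\omega^\top C_t\omega$ has mean $\tau_t$ and variance at most $2/d$. It follows that $\omega^\top C_t\omega-\mathbb E\tau_t\to0$ in probability. By (8), every limit point $u$ of $\mathbb E\tau_t$ solves

$$1-u=a_t\,\frac{\gamma_tu}{u_t+\gamma_tu}.$$

The left side is decreasing in $u$ and the right side is increasing, so $u=u_t$ is the only solution.

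Given $T=t$, we conclude that $v_{\rm f}\to\gamma_t$ and $v_{\rm cf}\to\gamma_tu_{1-t}/u_t$ in probability. Both are bounded uniformly in $d$. The hypothesis therefore gives

$$\sum_ta_t\big[g(\gamma_tu_{1-t}/u_t)-h(\gamma_t)\big]\ge0.$$

Letting $u_0\to0$ with $r$ fixed proves (10). ∎

The hypothesis is needed only for invertible $\phi$ and $0<\eta<1$. To see this, flip each treatment with probability $\delta$ and let $\delta\to0$ at fixed $d$.

For the converse in Theorem 1, take $g(v)=v$ and $\gamma_0=v$ in (10), and let $\gamma_1\to0$. This gives

$$h(v)\le rv+\frac v{1+v}\Big(\frac1r-1\Big).$$

At $r=(1+v)^{-1/2}$ the right side equals $h_*(v)$. The case $v=0$ follows by continuity. ∎

### A.5 Proof of Theorem 2

It suffices to prove (3) for fixed $N=n$, since the Poisson case follows by averaging. Put $Z=\sqrt{1+R}$.

We first prove a matrix form of the upper bounds in [10, 11]. Let $L$ be the positive square root of $\Sigma_t/(nZ^2)$, and put $\Psi(D)=(D^{-1}+L^2)^{-1}$. For $0\prec D\preceq I$ and $y\sim P_t$,

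$$\mathbb ED^y=D-\mathbb E\frac{Dyy^\top D}{z_D(y)^2}\preceq D-DL^2D\preceq\Psi(D).$$

The last step uses $I-A\preceq(I+A)^{-1}$ for $A\succeq0$. The map $\Psi$ is monotone and concave, because

$$b^\top\Psi(D)\,b=\min_c\big\{(b-Lc)^\top D(b-Lc)+\|c\|^2\big\}.$$

Adding the $n$ points one at a time and applying Jensen's inequality gives $\bar C_t\preceq(I+\Sigma_t/Z^2)^{-1}$. Combined with (6), this yields

$$1-u_{tj}\ \le\ s_{tj}\ \le\ Z^2(1-u_{tj}).$$

We now compare the sums in (7) term by term. Drop the index $j$, and assume by symmetry that $r\le1$. If $s_0\le s_1$, then

$$rs_0+s_1/r-(s_0+s_1)=(1-r)(s_1/r-s_0)\ge0.$$

Otherwise $s_1<s_0\le Z^2(1-u_0)\le Z^2(1-u_1)\le Z^2s_1$, and so

$$rs_0+s_1/r\ \ge\ 2\sqrt{s_0s_1}\ \ge\ \frac{2Z}{1+Z^2}\,(s_0+s_1).$$

This proves (3).

For the second claim take $d=1$. With probability $1/n$, an individual is treated and has $\xi^2=R$. Otherwise she is a control and has $\xi^2=B/n$, where $B>0$ is fixed. Under either sampling scheme, as $n\to\infty$,

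$$\bar C_0\to\frac1{1+B},\qquad\bar C_1\to\mathbb E\frac1{1+RK}\in\Big[\frac1e,\ \frac1e+\frac1R\Big],$$

where $K$ is Poisson with mean one. By (7),

$$\lim n\,\mathbb Ev_{\rm f}\ge\frac Re,\qquad\lim n\,\mathbb Ev_{\rm cf}\le\frac RB+B\Big(\frac1e+\frac1R\Big).$$

The minimum of the last expression over $B$ is $2\sqrt{1+R/e}$. Dividing by $R/e$ gives the stated constant. ∎

### A.6 Proof of Theorem 3

The proofs of (a) and of the first claim in (b) allow $d=\infty$. They apply to any two laws $P_0,P_1$ with finite second moments. Put $\nu=P_1-P_0$.

**(a)** First fix $N=m$. Let $L_k(x)=\mathbb E\log(1+x^\top Cx)$, where $C$ is built from $k$ points of $P_1$ and $m-k$ points of $P_0$. Then $\Delta=\int(L_0-L_m)\,d\nu$.

Let $D_k$ be built in the same way from $k$ points of $P_1$ and $m-1-k$ points of $P_0$. Since $\nu$ has total mass zero, (5) gives

$$L_k(x)-L_{k+1}(x)=\mathbb E\int-\log\big(1-\rho_{D_k}(x,y)^2\big)\,d\nu(y).$$

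Summing over $k$ gives the identity in (4), with

$$\kappa(x,y)=\sum_{k=0}^{m-1}\mathbb E\big[-\log\big(1-\rho_{D_k}(x,y)^2\big)\big].$$

All integrals converge, since $0\le-\log(1-\rho_D(x,y)^2)\le\log(1+\|x\|^2)$ for $D\preceq I$. For Poisson $N$, average $\kappa$ over $m$.

Now $\rho_D(x,y)=\langle\psi_D(x),\psi_D(y)\rangle$, where $\psi_D(x)=D^{1/2}x/z_D(x)$ has norm less than one. The expansion $-\log(1-\rho^2)=\sum_{l\ge1}\rho^{2l}/l$ shows that $\kappa$ is positive semidefinite, and that

$$\iint-\log(1-\rho_D^2)\,d\nu\,d\nu=\sum_{l\ge1}\frac1l\,\Big\|\int\psi_D^{\otimes2l}\,d\nu\Big\|^2.\tag{11}$$

**(b)** For any $D$, (11) vanishes exactly when all joint moments of the entries of $\psi_D\psi_D^\top$ agree under $P_0$ and $P_1$. These entries are bounded, so their moments determine their joint law. Moreover $\psi_D\psi_D^\top$ and $xx^\top$ determine each other, since

$$xx^\top=\frac{D^{-1/2}\psi_D\psi_D^\top D^{-1/2}}{1-\|\psi_D\|^2}.$$

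This proves the first claim.

Suppose $\phi$ is separating. Away from zero, the law of $xx^\top$ under $P_t$ is the image of $\mathbb P(X\in\cdot\,,T=t)$ under an injective Borel map. The two laws therefore agree exactly when $\eta(X)=1-\eta(X)$ almost surely.

**(c)** Sufficiency follows from (a). For necessity, note that validity for all fixed sample sizes implies validity for Poisson ones. So (10) holds with $h=g$.

Taking $\gamma_0=\gamma_1$ shows that $s\mapsto g(e^s)$ is midpoint convex, and hence convex. In particular, $g$ is locally Lipschitz on $(0,\infty)$ and differentiable outside a countable set.

Let $\gamma_0,\gamma_1$ be points of differentiability. The left side of (10) attains its minimum, zero, at $r=1$. Its derivative there must vanish, which gives

$$(1+\gamma_0)\,g'(\gamma_0)=(1+\gamma_1)\,g'(\gamma_1).$$

Thus $g'(v)=a/(1+v)$ almost everywhere, and $g(v)=a\log(1+v)+b$. Convexity of $g(e^s)$ forces $a\ge0$. ∎

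### A.7 Proof of Corollary 4

Fix $N=m\ge1$. For a law $Q$, put $F(Q)=\mathbb E\log\det(I+\sum_{i\le m}x_ix_i^\top)$ with $x_i$ drawn independently from $Q$. The formula for Gaussian mutual information gives $\mathcal I(\eta)=\frac12[F(P_0)+F(P_1)]$.

Along a segment $Q_s=(1-s)Q_0+sQ_1$, the function $f(s)=F(Q_s)$ is a polynomial. By the matrix determinant lemma,

$$f'(s)=m\int\mathbb E\log(1+x^\top Cx)\,d(Q_1-Q_0)(x),$$

where $C$ is built from $m-1$ points of $Q_s$. Write $\Delta_{m-1}(Q,Q')$ for the quantity $\Delta$ of Appendix A.6, with laws $Q,Q'$ and sample size $m-1$. For $s<s'$,

$$(s'-s)\big(f'(s)-f'(s')\big)=m\,\Delta_{m-1}(Q_s,Q_{s'})\ge0.\tag{12}$$

So $F$ is concave. Each $P_t$ is affine in $\eta$, so $\mathcal I$ is concave too.

Now take $Q_t=P_t$. Under a fair coin both groups have law $(P_0+P_1)/2$, so $\mathcal I(\frac12)=f(\frac12)$. Concavity and the tangent lines at $0$ and $1$ give

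$$0\le f(\tfrac12)-\frac{f(0)+f(1)}2\le\frac{f'(0)-f'(1)}4=\frac m4\,\Delta_{m-1}(P_0,P_1).$$

Suppose $m\ge2$, $\phi$ is separating and $\mathbb P(\eta(X)\ne\frac12)>0$. Then (12) is strict by Theorem 3(b), and so is the first inequality above. The Poisson case follows by averaging over $m$ and using $\mathbb E[N\Delta_{N-1}]=n\,\mathbb E\Delta_N$. ∎
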